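\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H(K)}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{A one-dimensional proof of the limit laws for\\ online kernel changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit laws of Jiang and Bodenham for the squared norm of a kernel mean embedding weighted by forgetting factors. Both the weighted chi-square limit and the normal limit are obtained under the original assumptions. The only central limit theorem used is the classical one for i.i.d.\ real random variables. For the chi-square limit, we average one random Gaussian function over the data and compute the characteristic function of this average in two ways. Fixing the data gives the Laplace transform of the statistic, while fixing the function gives, in the limit, the Laplace transform of the chi-square series. The argument needs no weak convergence in Hilbert space, Lindeberg condition or finite-dimensional truncation.
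\end{abstract}

\noindent{\it Keywords:} Central limit theorem, forgetting factor, kernel methods, Laplace transform, online changepoint detection

\section{Introduction}

The asymptotic theory of quadratic statistics goes back to \citet{mises} and \citet{hoeffding}. Such a statistic typically has a normal limit when its linear part is nonzero, and a weighted chi-square limit when that part vanishes. In kernel methods, the two regimes are familiar from the maximum mean discrepancy \citep{gretton}. \citet{jb} establish both for the statistic monitored by their changepoint detector OKAFF, in which past observations are discounted by forgetting factors. This result, stated as their Theorems~1 and~2 and given a joint proof, guides the choice of the detector's thresholds.

The difficulty lies in the chi-square regime, where infinitely many directions may contribute to the limit. \citet{jb} apply the central limit theorem of \citet{kundu} for triangular arrays in Hilbert space, after checking its covariance, trace and Lindeberg conditions, and then identify the limit by a Karhunen--Lo\`eve expansion. For equal weights, \citet[Section~5.5.2]{serfling} truncates the spectral expansion of the kernel, applies the multivariate central limit theorem, bounds the remainder uniformly in the sample size, and removes the truncation. \citet{fr} simplify the analysis of kernel statistics by working with random linear functionals. Their criterion combines asymptotic normality at each element of the Hilbert space with a trace condition and a uniform tail condition, and it too is proved by truncation. All three routes establish convergence in every finite dimension and then justify an exchange of limits, either directly or inside a cited theorem.

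In the proof given here, neither step occurs. The statistic is exactly the conditional variance of one real random variable, namely the weighted average of an independent Gaussian function over the data. When that function is held fixed, the same variable is a weighted average of i.i.d.\ real terms, and their variance is exactly the chi-square series to be obtained. The theorem follows by comparing the two descriptions. The forgetting factors are dealt with separately, by a mean-square comparison with the ordinary sample mean.

The ingredients have earlier sources. Writing the exponential of a squared norm as a Gaussian average is the Hubbard--Stratonovich transformation \citep{hubbard}, and the same identity gives random Fourier features for the Gaussian kernel \citep{rr}. We also recall its use in work on asymptotic expansions in Hilbert space, such as that of Nagaev and Chebotarev. The closest argument known to us is in \citet[proof of Theorem~2.1]{dz}, who deduce convergence of a squared Euclidean norm from convergence of a Gaussian projection by means of Laplace transforms. The interpretation of a squared kernel discrepancy as a variance under a Gaussian process is reviewed by \citet[Proposition~6.1]{kanagawa}. From \citet{jb} we keep the Ces\`aro estimate for the total weight and the expansion of the square in the normal regime, both of which are derived below. Our contribution is to combine the Gaussian identity with the classical central limit theorem, applied to each sample path, so that the whole result reduces to one dimension.

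Section~\ref{sec:prelim} fixes the notation and lists the standard facts that we use. Section~\ref{sec:results} states the results and illustrates the argument, and Section~\ref{sec:conc} concludes. Complete proofs are in the Supplementary Material, Section~\ref{sec:supp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reproducing kernel Hilbert spaces}\label{sec:rkhs}

Throughout, $X,X_1,X_2,\ldots$ are i.i.d.\ with law $p$ on the Borel sets of a topological space $\mathcal X$. The kernel $K:\mathcal X\times\mathcal X\to\mathbb R$ is continuous, symmetric and positive semidefinite, its reproducing kernel Hilbert space $\HK$ is separable, and
\[
\eta_K:=\E K(X,X)<\infty.
\]
Norms and inner products are those of $\HK$. With $\psi(x):=K(x,\cdot)$, every $h\in\HK$ satisfies $h(x)=\langle h,\psi(x)\rangle$. Hence $h$ is continuous and $\E h(X)^2\le\eta_K\|h\|^2$. The mean embedding $\mu_p$ and covariance operator $\Sigma_p$ of $\psi(X)$ are characterized by
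\begin{equation}\label{eq:embed}
\langle\mu_p,h\rangle=\E h(X),\qquad
\langle\Sigma_ph_1,h_2\rangle=\operatorname{Cov}\bigl(h_1(X),h_2(X)\bigr).
\end{equation}
Taking $h=\psi(x)$ and then $h=\mu_p$ gives $\theta_K:=\E K(X_1,X_2)=\E\mu_p(X)=\|\mu_p\|^2$. By Parseval's identity, the positive operator $\Sigma_p$ has finite trace
\begin{equation}\label{eq:trace}
\tau:=\operatorname{tr}\Sigma_p=\E\|\psi(X)-\mu_p\|^2=\eta_K-\theta_K.
\end{equation}
It is therefore compact, and $\HK$ has a finite or countable orthonormal basis $(e_r)$ with $\Sigma_pe_r=\eta_{r,p}e_r$, where $\eta_{r,p}\ge0$ and $\sum_r\eta_{r,p}=\tau$. We keep the eigenvectors with eigenvalue zero so that the basis is complete. They contribute nothing to the limits below.

\subsection{The detection statistic}

For forgetting factors $(\lambda_t)_{t\ge1}$ and $1\le i\le t$, put
\[
a_{i,t}:=\prod_{s=i}^{t-1}\lambda_s,\qquad
W_t:=\sum_{i=1}^ta_{i,t},\qquad
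b_{i,t}:=\frac{a_{i,t}}{W_t},\qquad
\delta_t:=\sum_{i=1}^tb_{i,t}^2,
\]
where $a_{t,t}=1$. The statistic of \citet{jb} is
\[
S_t:=\|\bar Y_t\|^2,\qquad \bar Y_t:=\sum_{i=1}^tb_{i,t}\psi(X_i).
\]

\subsection{Real random variables}

Let $Z=(Z_r)$ be a sequence of i.i.d.\ $N(0,1)$ variables, independent of the data, and read $N(0,0)$ as the point mass at zero. Besides Fubini's theorem, bounded convergence and Slutsky's lemma, we use three textbook facts.
\begin{itemize}
\item[(F1)] If $V_1,V_2,\ldots$ are i.i.d.\ real variables with mean zero and variance $v<\infty$, then $t^{-1/2}\sum_{i\le t}V_i\dto N(0,v)$ \citep[Theorem~27.1]{billingsley}.
\item[(F2)] If $(c_r)$ are real constants with $\sum_rc_r^2<\infty$, then $\sum_rc_rZ_r$ converges almost surely \citep[Theorem~22.6]{billingsley}. As a limit of normal variables, it has law $N(0,\sum_rc_r^2)$.
\item[(F3)] If $U_t$ and $U$ take values in $[0,\infty)$ and $\E e^{-sU_t}\to\E e^{-sU}$ for all $s>0$, then $U_t\dto U$ \citep[Section~XIII.1]{feller}.
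\end{itemize}

\section{Limit laws for the detection statistic}\label{sec:results}

The next two statements are Theorems~1 and~2 of \citet{jb}, with unchanged hypotheses and conclusions. All limits are taken as $t\to\infty$.

\begin{theorem}\label{thm:zero}
In the setting of Section~\ref{sec:rkhs}, suppose that the forgetting factors are deterministic, with $0<\lambda_t<1$ and $t(1-\lambda_t)\to0$. If $\mu_p=0$, then
\[
tS_t\dto\sum_r\eta_{r,p}Z_r^2
\qquad\text{and}\qquad
t(S_t-\E S_t)\dto\sum_r\eta_{r,p}(Z_r^2-1).
\]
\end{theorem}

\begin{theorem}\label{thm:nonzero}
If the assumption $\mu_p=0$ in Theorem~\ref{thm:zero} is replaced by $\mu_p\ne0$, then both $\sqrt t\,(S_t-\|\mu_p\|^2)$ and $\sqrt t\,(S_t-\E S_t)$ converge in distribution to
\[
N\bigl(0,\,4\langle\Sigma_p\mu_p,\mu_p\rangle\bigr).
\]
Moreover, $\E S_t=\eta_K\delta_t+(1-\delta_t)\theta_K$.
\end{theorem}

We deduce both theorems from one fact about the real-valued averages
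\[
A_t(f):=\sqrt t\sum_{i=1}^tb_{i,t}f(X_i).
\]

\begin{lemma}\label{lem:scalar}
For forgetting factors as in Theorem~\ref{thm:zero}, we have $t\delta_t\to1$, and $A_t(f)\dto N(0,\E f(X)^2)$ for every $f\in L^2(p)$ with $\E f(X)=0$.
\end{lemma}

Theorem~\ref{thm:nonzero} uses the function $f=2(\mu_p-\theta_K)$, and Theorem~\ref{thm:zero} uses the random function $f=\sum_rZ_re_r$. In infinite dimensions this series diverges in $\HK$. However, when $\mu_p=0$ it converges in $L^2(p)$, which is all that the lemma asks. A single test function can therefore account for every eigendirection at once. The following special case shows the mechanism.

\begin{example}[Linear kernel]
Let $K(x,y)=x^\top y$ on $\mathbb R^d$, and let $X$ have mean zero and covariance matrix $\Sigma$. Take $Z\sim N(0,I_d)$ independent of the data, and set $G_t=\sqrt t\sum_ib_{i,t}Z^\top X_i$. Given the data, $G_t$ has law $N(0,tS_t)$. Given $Z$, its law tends to $N(0,Z^\top\Sigma Z)$ by Lemma~\ref{lem:scalar}. Thus, for all real $u$,
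\[
\E e^{-u^2tS_t/2}=\E\cos(uG_t)\longrightarrow\E e^{-u^2Z^\top\Sigma Z/2},
\]
and (F3) gives $tS_t\dto Z^\top\Sigma Z$.
\end{example}

\section{Conclusion}\label{sec:conc}

Both limit laws for $S_t$ follow from the classical central limit theorem, applied once to a fixed function and once to a Gaussian random function. The saving comes from studying the norm of the embedding without first proving that the embedding itself converges. The forgetting factors enter only through $t\delta_t\to1$, so the proof also covers any deterministic weights that sum to one and satisfy this condition. As in \citet{jb}, the theorems do not cover the data-driven forgetting factors used in practice. Their separate finite-sample false-alarm bound, an application of McDiarmid's inequality, is not considered here.

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd edn. Wiley.

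\bibitem[D\"umbgen and Zerial(2011)]{dz}
D\"umbgen, L. and Zerial, P. (2011). On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.

\bibitem[Feller(1971)]{feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edn. Wiley.

\bibitem[Fern\'andez and Rivera(2022)]{fr}
Fern\'andez, T. and Rivera, N. (2022). A general framework for the analysis of kernel-based tests. arXiv:2209.00124.

\bibitem[Gretton et~al.(2012)]{gretton}
Gretton, A., Borgwardt, K.~M., Rasch, M.~J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--773.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Hubbard(1959)]{hubbard}
Hubbard, J. (1959). Calculation of partition functions. \emph{Physical Review Letters} 3, 77--78.

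\bibitem[Jiang and Bodenham(2026)]{jb}
Jiang, Q. and Bodenham, D.~A. (2026). Adaptive online kernel changepoint detection. arXiv:2609.22545.

\bibitem[Kanagawa et~al.(2018)]{kanagawa}
Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B.~K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

\bibitem[Kundu et~al.(2000)]{kundu}
Kundu, S., Majumdar, S. and Mukherjee, K. (2000). Central limit theorems revisited. \emph{Statistics \& Probability Letters} 47, 265--275.

\bibitem[Rahimi and Recht(2007)]{rr}
Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems} 20, 1177--1184.

\bibitem[Serfling(1980)]{serfling}
Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

\bibitem[von Mises(1947)]{mises}
von Mises, R. (1947). On the asymptotic distribution of differentiable statistical functions. \emph{Annals of Mathematical Statistics} 18, 309--348.

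\end{thebibliography}

\section{Supplementary Material}\label{sec:supp}

\subsection{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
We have $W_1=1$, $W_{s+1}=\lambda_sW_s+1$ and $W_s\le s$. Summing the recursion and using $s(1-\lambda_s)\to0$ gives
\[
0\le t-W_t=\sum_{s<t}(1-\lambda_s)W_s\le\sum_{s<t}s(1-\lambda_s)=o(t).
\]
The weights $b_{i,t}$ sum to one and lie in $[0,1/W_t]$, so
\[
0\le t\sum_{i=1}^t\Bigl(b_{i,t}-\frac1t\Bigr)^2=t\delta_t-1\le\frac t{W_t}-1\longrightarrow0.
\]
Since the $f(X_i)$ are independent and centered, it follows that
\[
\E\Bigl(A_t(f)-\frac1{\sqrt t}\sum_{i=1}^tf(X_i)\Bigr)^2=(t\delta_t-1)\,\E f(X)^2\longrightarrow0.
\]
Now apply (F1) and Slutsky's lemma.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:zero} and~\ref{thm:nonzero}}

\begin{proof}
Whatever the value of $\mu_p$, independence and \eqref{eq:trace} give
\begin{equation}\label{eq:mean}
\E\|\bar Y_t-\mu_p\|^2=\delta_t\tau,
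\qquad
\E S_t=\|\mu_p\|^2+\delta_t\tau=\eta_K\delta_t+(1-\delta_t)\theta_K.
\end{equation}

\medskip
\noindent\textbf{The case $\mu_p\ne0$.}\enspace
By \eqref{eq:embed}, the function $f(x):=2(\mu_p(x)-\theta_K)$ has mean zero and variance $4\langle\Sigma_p\mu_p,\mu_p\rangle$ under $p$. Expanding the square,
\[
\sqrt t\,(S_t-\|\mu_p\|^2)=A_t(f)+\sqrt t\,\|\bar Y_t-\mu_p\|^2.
\]
The last term is nonnegative with mean $\sqrt t\,\delta_t\tau\to0$, so Lemma~\ref{lem:scalar} and Slutsky's lemma give the normal limit. By \eqref{eq:mean}, centering at $\E S_t$ instead shifts the left side by the same vanishing amount $\sqrt t\,\delta_t\tau$.

\medskip
\noindent\textbf{The case $\mu_p=0$.}\enspace
Define
\[
g_Z(x):=\sum_rZ_re_r(x),\qquad Q:=\sum_r\eta_{r,p}Z_r^2,\qquad G_t:=A_t(g_Z),
\]
with $g_Z(x):=0$ where its series diverges, so that it is jointly measurable in $(Z,x)$. For each $x$ we have $\sum_re_r(x)^2=\|\psi(x)\|^2<\infty$, so the series converges almost surely by (F2). By Fubini's theorem, for almost every $Z$ it converges at $p$-almost every $x$. Also, $Q<\infty$ almost surely because $\E Q=\tau$.

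\emph{Fix the data.} Adding the $t$ series at $X_1,\ldots,X_t$ gives $G_t=\sqrt t\sum_rZ_r\langle\bar Y_t,e_r\rangle$ almost surely. By (F2) and Parseval's identity, the conditional law of $G_t$ is $N(0,tS_t)$.

\emph{Fix $Z$}, outside the null sets above. By \eqref{eq:embed}, the functions $e_r$ are centered and orthogonal in $L^2(p)$, with $\E e_r(X)^2=\eta_{r,p}$. Since $Q<\infty$, the series $\sum_rZ_re_r$ converges in $L^2(p)$ to a function with mean zero and variance $Q$. This function agrees $p$-almost everywhere with the pointwise limit $g_Z$. The data are independent of $Z$, so by Lemma~\ref{lem:scalar} the conditional law of $G_t$ tends to $N(0,Q)$.

Conditioning in the first way gives the equality below, and conditioning in the second way gives the limit by bounded convergence:
\[
\E e^{-u^2tS_t/2}=\E\cos(uG_t)\longrightarrow\E e^{-u^2Q/2},\qquad u\in\mathbb R.
\]
Hence $tS_t\dto Q$ by (F3). Finally, $t\,\E S_t=t\delta_t\tau\to\tau$ by \eqref{eq:mean}, so
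\[
t(S_t-\E S_t)\dto Q-\tau=\sum_r\eta_{r,p}(Z_r^2-1).\qedhere
\]
\end{proof}

\end{document}
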